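# On the Price of Mini-Batches in Negatively Correlated Randomized Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much of the precision of a negatively correlated experiment can be recovered by a mini-batch design, which groups the units into batches of size $1/\pi$ and treats one unit in each. For $\pi=1/2$ nothing is lost: every fixed-size design with pairwise nonpositive correlations has the covariance of a mixture of matched-pair designs. Whenever $1/\pi$ is an integer, some mini-batch design inflates the variance by a factor $O(\log(1/\pi))$, simultaneously for all potential outcomes and uniformly in the sample size. We show that this order cannot be improved. The upper bound rests on a flow–cut theorem for flows modulo one.

## 1 Introduction

Many randomized experiments gain precision by making treatment assignments negatively dependent. Examples include complete randomization, stratification, pivotal sampling (Deville and Tillé, 1998) and determinantal sampling (Loonis and Mary, 2019). The same dependence complicates finite-sample inference, which is simplest for sums of independent terms.

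Sandoval et al. (2026) resolve this tension for complete randomization with propensity score $\pi=1/G$. They generate the design by drawing a uniformly random partition into batches of size $G$ and treating one unit in each batch. Given the partition, the Horvitz–Thompson estimator is an average of $n\pi$ independent bounded terms, which yields nonasymptotic confidence intervals with effective sample size $n\pi$.

Their Hoeffding-style argument conditions on the partition, so it applies to *any* distribution over partitions. This leads us to ask whether mini-batches capture all that negative correlation has to offer. Let $\kappa(n,G)$ be the smallest number such that every negatively correlated fixed-size design $Z$ has a mini-batch replacement $Z'$ with
$$\operatorname{Var}_{Z'}(\hat\psi)\le\kappa(n,G)\operatorname{Var}_{Z}(\hat\psi)\qquad\text{for all potential outcomes.}\tag{1}$$
We prove that
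$$\kappa(n,2)=1\qquad\text{and}\qquad\sup_n\kappa(n,G)\asymp\log G.$$

The first statement, Theorem 3.1, follows from Edmonds' description of the perfect matching polytope. The upper bound in the second, Theorem 3.3, is our main result. Its difficulty lies in removing all dependence on $n$, and a proof sketch follows the statement. Corollary 3.5 turns it into a nonasymptotic confidence interval, and Section 4 gives the matching lower bound.

## 2 Preliminaries

There are $n=TG$ units, where $T,G\ge2$ are integers, and $\pi=1/G$. Unit $i$ has fixed potential outcomes $y_i(0),y_i(1)\in[0,1]$, and we observe $Y_i=y_i(Z_i)$. The average treatment effect and its Horvitz–Thompson estimator are
$$\psi=\frac1n\sum_{i=1}^n[y_i(1)-y_i(0)],\qquad\hat\psi=\frac1n\sum_{i=1}^nY_i\Big(\frac{Z_i}{\pi}-\frac{1-Z_i}{1-\pi}\Big).$$
Throughout, $c$ and $C$ denote positive absolute constants, and $\|t\|$ is the distance from $t\in\mathbb R$ to the nearest integer.

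### 2.1 Negatively correlated randomization procedures

**Definition 2.1.** A *design* is a random vector $Z\in\{0,1\}^n$ with $\mathbb P(Z_i=1)=\pi$ for all $i$ and $\sum_iZ_i=n\pi$. It is *negatively correlated* if $c_{ij}:=-\operatorname{Cov}(Z_i,Z_j)\ge0$ for all $i\ne j$.

This pairwise condition is weaker than negative association. We always have $c_{ij}\le\pi^2$. Because the total is fixed, $\sum_{j\ne i}c_{ij}=\pi(1-\pi)$, and for vectors $x_1,\dots,x_n$ in a Euclidean space,
$$\mathcal E_Z(x):=\mathbb E\Big|\sum_i(Z_i-\pi)x_i\Big|^2=\sum_{i<j}c_{ij}|x_i-x_j|^2.\tag{2}$$
Taking $x_i=y_i(1)/\pi+y_i(0)/(1-\pi)$ gives $\operatorname{Var}_Z(\hat\psi)=\mathcal E_Z(x)/n^2$. Every real vector $x$ arises in this way up to shift and scale, so (1) is equivalent to $\operatorname{Cov}(Z')\preceq\kappa\operatorname{Cov}(Z)$. Comparing traces shows that $\kappa\ge1$. By the law of total variance, (1) also holds for random potential outcomes that are independent of the assignment.

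### 2.2 Mini-batch designs

**Definition 2.2.** A *mini-batch design* draws a partition $\mathcal B$ of the units into batches of size $G$ from some distribution. It then treats one uniformly chosen unit in each batch, independently across batches.

Its covariance is the average of the covariances of the fixed-partition designs, and for a fixed partition (2) becomes
$$\mathcal E_{\mathcal B}(x)=\frac1{G^2}\sum_{B\in\mathcal B}\ \sum_{\{i,j\}\subseteq B}|x_i-x_j|^2=\frac1G\sum_{B\in\mathcal B}\min_z\sum_{i\in B}|x_i-z|^2.\tag{3}$$

## 3 Mini-Batch Designs with Near-Optimal Variance

### 3.1 Equal arms

**Theorem 3.1.** *If $\pi=1/2$, the covariance matrices of negatively correlated designs are exactly those of mini-batch designs.*

*Proof.* Mini-batch designs are negatively correlated. For the converse we use the theorem of Edmonds (1965). Nonnegative edge weights on a complete graph are the edge probabilities of a random perfect matching if and only if each vertex has total weight $1$ and each odd vertex set is left by weight at least $1$.

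The weights $4c_{ij}$ sum to $1$ at each vertex. By (2), the weight leaving $S$ is $4\operatorname{Var}(\sum_{i\in S}Z_i)$. For odd $|S|$ this is at least $1$, since the sum is an integer and its mean is a half-integer. Hence some random pairing joins $i$ and $j$ with probability $4c_{ij}$, and randomizing within its pairs gives covariance $-c_{ij}$. ∎

Expected squared error is linear in the covariance, so it is minimized at a single pairing.

**Corollary 3.2.** *Let $\pi=1/2$ and fix any prior on the potential outcomes. Among all negatively correlated designs, the expected squared error of $\hat\psi$ is minimized by a matched-pair design. Its pairs form a minimum-cost perfect matching for the costs $\mathbb E[y_i(1)+y_i(0)-y_j(1)-y_j(0)]^2$.*

Bai (2022) proved the optimality of matched pairs among stratified designs by writing each stratification as a mixture of pairings. Theorem 3.1 shows that, at the level of covariances, such a mixture exists without any strata.

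### 3.2 General batch sizes

**Theorem 3.3.** *For every negatively correlated design $Z$ with $\pi=1/G$, there is a mini-batch design $Z'$ with*
$$\operatorname{Cov}(Z')\preceq C\log(1/\pi)\operatorname{Cov}(Z).$$

The replacement keeps the propensity scores, the number treated and the estimator. The proof is in Appendix B and relies on the following result, proved in Appendix A. A *flow* assigns a real number $f_e$ to each arbitrarily oriented edge, and $\partial S$ denotes the set of edges leaving $S$.

**Theorem 3.4 (Flows modulo one).** *Consider a finite connected multigraph on $V$ with lengths $\ell_e>0$ and weights $w_e\ge0$. Suppose that $\delta:V\to G^{-1}\mathbb Z$ satisfies*
$$\Big\|\sum_{v\in S}\delta_v\Big\|\le w(\partial S)\qquad\text{for all }S\subseteq V.\tag{4}$$
*Then there is a flow whose net outflow at each $v$ is congruent to $\delta_v$ modulo one, and*
$$\sum_e\ell_e|f_e|\le C\log G\,\sum_e\ell_ew_e.$$

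*Proof sketch for Theorem 3.3.* By the minimax theorem, it suffices to find one good partition for each configuration $x$. We first gather the units into clouds of at least $G/2$ nearby points, at the cost of a constant factor. Units must then be moved between clouds until every cloud size is divisible by $G$.

The number treated in a set of $m$ units is an integer with mean $m/G$, so its variance is at least $\|m/G\|/2$. This is condition (4) for the weights $2c_{ij}$, and the flow of Theorem 3.4 tells us which units to move. ∎

Standard tools give weaker forms of Theorem 3.4. Routing along the forest of Goemans and Williamson (1995) loses a factor of order $G$. Routing along the tree embedding of Fakcharoenphol, Rao and Talwar (2004) loses a factor of order $\log|V|$, which grows with the sample size even when $\pi$ is fixed. Our proof avoids this loss by observing that on a set with small boundary, (4) singles out one real representative of the total demand. Where the graph can be decomposed along such sets, ordinary max-flow min-cut applies. We pay a logarithm only in the remaining dense regions, and only once for each unit of their volume.

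### 3.3 Studentized confidence intervals

Under a mini-batch design, let $\hat\vartheta_t$ be the treated outcome in batch $t$ minus the mean control outcome in that batch. The average of $\hat\vartheta_1,\dots,\hat\vartheta_T$ is $\hat\psi$. Let $\hat\sigma^2$ be their sample variance, with divisor $T-1$, and let $\sigma_\psi^2=n^{-1}\sum_i[y_i(1)-y_i(0)-\psi]^2$.

**Corollary 3.5.** *Let $Z$ be negatively correlated, and run a mini-batch replacement satisfying (1). Then $[\hat\psi\pm h]$ covers $\psi$ with probability at least $1-\alpha$, where*
$$h=\sqrt{\frac{2\hat\sigma^2\log(4/\alpha)}{n\pi}}+\frac{14\log(4/\alpha)}{3(n\pi-1)}.$$
*Moreover,*
$$\mathbb Eh\le\sqrt{2\log\frac4\alpha\Big(\kappa(n,G)\operatorname{Var}_Z(\hat\psi)+\frac{\sigma_\psi^2}{n\pi-1}\Big)}+\frac{14\log(4/\alpha)}{3(n\pi-1)}.$$

The interval itself is that of Maurer and Pontil (2009). The new conclusion is the bound on its width. Under constant effects, the leading term is controlled by the standard error of the *original* design.

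**Remark 3.6.** The replacement cannot be skipped. Let $G$ be prime, identify the units with a vector space over $\mathbb F_G$, and treat a uniformly random affine hyperplane. By symmetry this design has the covariance of complete randomization, yet it has at most $2n$ assignments. For $\alpha<1/(2n)$, a valid nonrandomized interval must therefore contain every value of $\psi$ compatible with the data, so its width is at least $1$.

## 4 Lower Bounds

The logarithm in Theorem 3.3 is necessary, and exact equivalence is special to equal arms.

**Theorem 4.1.** *If $G\ge3$, then $\kappa(n,G)>1$. If $n\ge3G^{13}$, then $\kappa(n,G)\ge c\log G$.*

The construction places clouds on a hypercube, each slightly larger than a multiple of $G$. The extra treatments go to a coset of a random linear code, which balances every coordinate. Added noise makes all correlations nonpositive. A partition, in contrast, must gather leftover units from a distance of order $\log G$. Khot and Naor (2006) used codes in a related way to separate transportation cost from Hilbert-space distances.

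The next result explains our restriction to unit fractions.

**Proposition 4.2.** *Suppose instead that $\pi=a/G$ in lowest terms, with $2\le a\le G/2$, and that mini-batch designs treat $a$ uniformly chosen units in each batch of size $G$. Then the best constant in (1) is at least $G/4$.*

Both proofs are in Appendix C.

## 5 Discussion

Independent batches reproduce any negatively correlated design exactly, in covariance, when $\pi=1/2$. For other unit fractions they do so within a factor of order $\log(1/\pi)$. Our constants are large, and for $G\ge3$ we have proved that the replacement exists without giving an efficient sampler.

Apart from Sandoval et al. (2026), the closest earlier work is Bai (2022). Kallus (2018) shows that matched pairs are minimax for Lipschitz outcomes, which is a worst-case comparison, whereas (1) holds outcome by outcome. Freidling (2026) develops nonasymptotic intervals for complete, paired and stratified designs.

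Theorem 3.1 also transfers limitations of matching. Cytrynbaum (2026) shows that with $d$ covariates, every pairing rule, including a randomized one, has worst-case excess variance of order at least $n^{-2/d}$ over linear outcome models. The same bound therefore holds for every equal-arm design that is negatively correlated given the covariates. Beating it with equal arms requires some positive correlations.

We do not know whether the lower bound in Theorem 4.1 persists under stronger forms of negative dependence, such as negative association.

## Appendix A. Proof of Theorem 3.4

Let $d$ be the shortest-path metric and $B(v,r)$ the closed ball of vertices. Write $w(A,A')$ for the weight of the edges between $A$ and $A'$. For $A\subseteq W$, let $\partial_WA$ be the set of edges between $A$ and $W\setminus A$. Let $\operatorname{vol}(W)$ be the sum of $w_e\ell_e$ over the edges inside $W$. Fix
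$$\beta=\frac1{50},\qquad\theta=\frac1{100G},\qquad L=1+\log\frac2\theta,\qquad\eta=\frac{\beta}{2400L}.$$
A set $S$ is *tiny* if $w(\partial S)<\theta$.

A *plan* for $W\subseteq V$ is a rooted tree of vertex sets together with a set $H$ of *bought* edges. The root is $W$, the children of a node partition it, and the leaves are singletons. Each internal node $S$ has one of two types.

- At a *dust node*, all children are tiny.
- A *hub node* has a location $h_S\in V$, and some edges joining different children of $S$ are marked as *paid*. The other edges leaving children of $S$, which include $\partial S$, have total weight at most $\beta$.

Let $d_H$ be the path distance when bought edges have length zero. The *price* of the plan is
$$\ell(H)+\sum_{S}\ \sum_{e=uv\text{ paid at }S}w_e\big[\ell_e+d_H(u,h_S)+d_H(v,h_S)\big].$$
Since $L\le C\log G$, Theorem 3.4 follows from Lemmas A.1 and A.4.

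### A.1 From plans to flows

**Lemma A.1.** *Under (4), any plan for $V$ yields a flow with net outflows congruent to $\delta$ and cost at most $2\operatorname{vol}(V)+2\,\mathrm{price}$.*

*Proof.* For each hub node $S$, add a new *hub vertex* with $\delta=0$, belonging to $S$ and its ancestors. Replace each edge $uv$ paid at $S$ by two edges of the same weight, joining $u$ and $v$ to this vertex. This preserves (4) and the boundary weight of every node.

For each node $S$, choose $b(S)\in[-1/2,1/2]$ congruent to $\delta(S)$. A dust node and its children all get $0$, by (4). Give each hub vertex the integer $b(S)-\sum_ib(S_i)$, where the $S_i$ are the children of $S$. Then $b$ extends additively to all vertex sets, $b\equiv\delta$ modulo one, and $b$ has total zero.

Call a set $A$ *good* if $|b(A)|\le w(\partial A)$. By (4), any set with $|b(A)|\le1/2$ is good. In particular, all nodes are good.

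**Step 1: Sets with small boundary are good.** Let $w(\partial X)\le1/4$. We show from the leaves upward that $S\cap X$ and $S\setminus X$ are good for every node $S$. This is clear for leaves.

At a hub node, assume by symmetry that its hub vertex is not in $X$. An edge leaving $S_i\cap X$ either lies in $\partial X$ or is an unpaid edge leaving $S_i$. Hence
$$|b(S\cap X)|\le\sum_iw(\partial(S_i\cap X))\le w(\partial X)+2\beta.$$
Since $|b(S)|\le\beta$, both $|b(S\cap X)|$ and $|b(S\setminus X)|$ are at most $1/2$.

At a dust node, let $m_i$ be the weight of the edges of $\partial X$ inside $S_i$. Then $|b(S_i\cap X)|\le m_i+\theta$. The left side is a multiple of $1/G\ge2\theta$, so it is at most $2m_i$. Thus $|b(S\cap X)|\le1/2$, and likewise for $S\setminus X$.

**Step 2: Every set satisfies $|b(X)|\le2w(\partial X)$.** Take a counterexample minimizing $w(\partial X)$. Its complement is another, and $w(\partial X)>1/4$ by Step 1. Let $m(A)$ be the weight of the edges of $\partial X$ with an end in $A$. We claim that no set $A$ satisfies
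$$m(A)>0,\qquad w(A,X\setminus A)\le m(A)/4,\qquad A\cap X\text{ is good}.\tag{5}$$
Suppose $A$ does, and put $p=w(A\cap X,X^c)$ and $q=w(A\cap X,X\setminus A)$. Then $m(A)\ge p\ge\frac34m(A)\ge3q$, and $w(\partial(X\setminus A))=w(\partial X)-p+q$. Minimality gives
$$|b(X)|\le(p+q)+2\big[w(\partial X)-p+q\big]\le2w(\partial X),$$
a contradiction. If $m(A)\le10\beta$, the second condition in (5) gives $p+q\le1/4$, so the third follows from Step 1.

Choose a lowest node $S$ with $m(S)>5\beta$. Suppose $S$ is a hub node, and assume by symmetry that its hub vertex is outside $X$. Each edge at that vertex ends in a child of $S$, so some union $A$ of children has $5\beta<m(A)\le10\beta$. Since $w(A,X\setminus A)\le\beta$, this set satisfies (5), which is impossible.

Suppose $S$ is a dust node. Each child has $m(S_i)<4\theta$, since otherwise it would satisfy (5). Then $w(\partial(S_i\cap X))<5\theta<1/G$, and Step 1 gives $b(S_i\cap X)=0$. Hence $b(S\cap X)=b(S\setminus X)=0$.

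So whether $S$ is a dust node or a leaf, both $S\cap X$ and $S\setminus X$ are good. In particular, $S$ is not the root. If its parent is a hub node, assume by symmetry that the parent's hub vertex is outside $X$. For either type of parent we have $w(S,X\setminus S)\le\beta$, so $A=S$ satisfies (5). This contradiction proves Step 2.

**Step 3: Routing.** By Step 2 and max-flow min-cut, some flow has net outflow $b$ and $|f_e|\le2w_e$. Identify each hub vertex with its location, and route its edges along $d_H$-shortest paths. Then reduce the flow on each bought edge modulo one, to absolute value at most $1/2$. Both operations preserve net outflows modulo one, and the resulting flow has the stated cost. ∎

### A.2 Partitioning sparse regions

Define
$$\nu_W(v,r)=\sum w_e\min(\ell_e,r),$$
where the sum is over the edges inside $W$ with an end in $B(v,r)$. Averaging over radii shows that, for $r>0$, some $s\in[r,2r]$ satisfies
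$$w\big(\partial_W(W\cap B(v,s))\big)\le\nu_W(v,2r)/r.\tag{6}$$

We also use *uncrossing*: any finite family of sets can be shrunk to a disjoint family with the same union without increasing any boundary weight. Indeed,
$$w(\partial(A\setminus A'))+w(\partial(A'\setminus A))\le w(\partial A)+w(\partial A'),$$
so an overlap can always be removed from one of the two sets.

The next lemma combines the random partition of Calinescu, Karloff and Rabani (2005) with an exchange argument from min-max partitioning (Bansal et al., 2014).

**Lemma A.2.** *Let $w(\partial W)\le\beta$, and let $R:W\to[0,\infty)$ be $\frac1{100}$-Lipschitz with maximum $R^*$. Suppose that $\nu_W(v,r)\le6\eta r$ for all $v\in W$ and $r\le3R(v)$. Then there are disjoint sets $P_x\subseteq W\cap B(x,2R(x))$, indexed by some points $x\in W$, such that:*

1. *each uncovered $v\in W$ lies in a tiny subset of $W\cap B(v,R(v))$;*
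2. *$J:=\sum_xR(x)\,w(\partial_WP_x)\le7L\sum_{e\subseteq W}w_e\min(\ell_e,R^*)$;*
3. *$w(\partial_WP_x)\le36\eta$ whenever $R(x)>0$.*

*Proof.* Call $v\in W$ a *terminal* if none of the sets $W\cap B(v,s)$, $0\le s\le R(v)$, is tiny. Property 1 holds as soon as all terminals are covered. Build a net greedily: while some terminal is farther than $R(x)/2$ from every net point $x$, add it. A net point with $R(x)=0$ gets $P_x=\{x\}$. By the Lipschitz condition no other ball $B(x',2R(x'))$ contains it, so we ignore such points below.

Fix $v\in W$ and put $r=R(v)$. Suppose that $k\ge1$ net points satisfy $d(v,x)\le R(x)$. Each has $r/1.01\le R(x)\le r/0.99$, so the balls $B(x,r/5)$ are disjoint and lie in $B(v,2r)$. Integrating $w(\partial(W\cap B(x,s)))\ge\theta$ over $s\le r/5$ and summing over $x$ gives
$$k\theta r/5\le2\nu_W(v,2r)+\beta r/5\le r/5.$$
Hence $k\le1/\theta$.

Draw $\sigma$ uniformly from $[1/2,1]$ and order the net uniformly at random. Assign each vertex of $W$ to the first $x$ whose ball $B(x,\sigma R(x))$ contains it, if there is one. This covers all terminals.

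An edge $e=uv$ inside $W$ can be reached by at most $2/\theta$ net points. Sort them by $\min\{d(u,x),d(v,x)\}/R(x)$. Given $\sigma$, the $j$th is the first to capture an end of $e$ with probability at most $1/j$. Its ball contains exactly one end with probability at most $\min\{1,2\ell_e/R(x)\}$.

The edge contributes to $J$ only if both events occur for some $x$. Any $x'$ that captures the other end has $R(x')\le\min\{2R(x)+\ell_e,R^*\}$, so the contribution is then at most $w_e[3R(x)+\min(\ell_e,R^*)]$. Summing over $j$, its expectation is at most $(6L+1)w_e\min(\ell_e,R^*)$. Some realization therefore satisfies property 2.

By (6), choose $B_x=W\cap B(x,s)$ with $s\in[R(x),2R(x)]$ and $w(\partial_WB_x)\le12\eta$. Among all disjoint families $P_x\subseteq B_x$ covering the terminals, take one minimizing $J$. Consider replacing $P_x$ by $B_x$ and deleting $B_x$ from the other sets. Every affected $P_z$ has $R(z)\le2R(x)$, so $J$ increases by at most
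$$R(x)\big[3w(\partial_WB_x)-w(\partial_WP_x)\big].$$
Minimality gives property 3. ∎

Call $W$ *sparse* if $\nu_W(v,r)\le6\eta r$ for all $v\in W$ and $r>0$. Subsets of sparse sets are sparse.

**Lemma A.3.** *A sparse set $W$ with $w(\partial W)\le\beta/4$ has a plan of price zero.*

*Proof.* We use induction on $|W|$, the singleton case being trivial. Put $\gamma=\beta/8=300L\eta$ and $o(A)=w(A,V\setminus W)$. Let $r$ be the least radius for which some $x\in W$ has either $W\subseteq B(x,r)$ or $o(W\cap B(x,r))>\gamma$. We make $W$ a hub node with no paid edges.

If $r=0$, take the children $\{x\}$ and $W\setminus\{x\}$. Sparsity at small radii bounds the weight between them by $6\eta$. The second child thus has boundary weight at most $\gamma+6\eta\le\beta/4$, and the unpaid weight is at most $\beta$.

If $r>0$, use (6) to choose $W'=W\cap B(x,s)$ with $s\in[r,2r]$ and $w(\partial_WW')\le12\eta$. Lemma A.2, applied to $W'$ with $R\equiv r/3$, gives
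$$\sum_zw(\partial_{W'}P_z)\le21L\,\nu_W(x,2r)/r\le252L\eta.$$
By minimality of $r$, each $P_z$ is a proper subset of $W$ with $o(P_z)\le\gamma$. Hence $w(\partial P_z)\le\gamma+264L\eta\le\beta/4$. The tiny sets of property 1 are also proper, and $\theta\le\beta/4$. The set $W\setminus W'$ has boundary weight at most $\gamma+12\eta\le\beta/4$.

Uncross the $P_z$ together with the tiny sets, and discard empty sets. The children of $W$ are the shrunken $P_z$, the set $W\setminus W'$, and one dust node whose children are the tiny sets. The unpaid weight is at most
$$w(\partial W)+12\eta+\sum_zw(\partial P_z)\le5\gamma\le\beta.$$
Induction applies to $W\setminus W'$, to each shrunken $P_z$ and to each tiny set. ∎

### A.3 Contracting dense regions

**Lemma A.4.** *Every connected multigraph with positive lengths and nonnegative weights has a plan for $V$ of price at most $CL\operatorname{vol}(V)$.*

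*Proof.* We use induction on $|V|$. By Lemma A.3, we may assume that $V$ is not sparse. We will find a set whose contraction removes enough volume to pay for its plan. The centers below are selected as in Mettu and Plaxton (2003), and the moats grow as in Goemans and Williamson (1995).

**Step 1: Choosing the set.** Let $\rho(v)=\inf\{r>0:\nu_V(v,r)>\eta r\}$. When $\rho(v)$ is finite, right-continuity gives $\nu_V(v,\rho(v))\ge\eta\rho(v)$. Scan the vertices with finite $\rho$ in increasing order of $\rho$. Declare $v$ a *center* if all earlier centers are farther than $10\rho(v)$ from it. The distance $D(v)$ to the nearest center then satisfies $D(v)\le10\rho(v)$, so
$$\nu_V(v,r)\le\eta r\qquad\text{whenever }r<D(v)/10.\tag{7}$$

At time $s\ge0$, link centers at distance at most $2s$, and call the resulting components *clusters*. The *moat* of a cluster $Q$ is $\{v:d(v,Q)\le s\}$. The cluster is *mature* if $s\ge2\rho(a)$ for all $a\in Q$. Distinct centers $a,a'$ are more than $10\max\{\rho(a),\rho(a')\}$ apart, so any cluster with two or more centers is mature.

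Put $\lambda=\eta/4$. Let $t$ be the first time at which the moat $U$ of some mature cluster $Q$ has $w(\partial U)\le\lambda$. Such a time exists because a moat eventually equals $V$. On $U$ we have $D=d(\cdot,Q)$. Moreover $|U|\ge2$, since $U=\{a\}$ would imply $\rho(a)>0$ and $\nu_V(a,\rho(a))\le\lambda\rho(a)$.

Contract $U$ to a single vertex, and lengthen each edge $uv\in\partial U$, with $u\in U$, by $D(u)$. The volume decreases by
$$g=\operatorname{vol}(U)-\sum_{uv\in\partial U}w_{uv}D(u).$$

**Step 2: Bounding the decrease.** For $s\le t$, let $U_s=\{v:d(v,Q)\le s\}$ and
$$F(s)=\operatorname{vol}(U_s)+\sum_{uv\in\partial U_s,\ u\in U_s}w_{uv}\,[s-D(u)].$$
This function is right-continuous, has right derivative $w(\partial U_s)$, and jumps only upward. Let $s_0$ be the first time at which $Q$ is a mature cluster. The derivative exceeds $\lambda$ on $[s_0,t)$, so
$$g=F(t)-t\,w(\partial U)\ge F(s)-\lambda s\qquad\text{for }s\in[s_0,t].\tag{8}$$

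Let $M$ be the length of a minimum spanning tree of $(Q,d)$. We claim that
$$F(s_0)\ge\max\{2\lambda s_0,\ \lambda M/2\}.\tag{9}$$
View each edge as a segment with mass density $w_e$. Then $F(s)$ is at least the mass of the $s$-neighborhood of $Q$, and distinct clusters have disjoint neighborhoods. At time $2\rho(a)$, the neighborhood of a center $a$ has mass at least $\nu_V(a,\rho(a))\ge4\lambda\rho(a)$. This proves (9) when $|Q|=1$.

Before time $t$, the neighborhood of each mature cluster gains mass at rate at least $\lambda$. If $k(s)$ counts the clusters inside $Q$, we obtain
$$F(s_0)\ge\lambda\int_0^{s_0}k(s)\,ds=\lambda(s_0+M/2),$$
where the equality follows from Kruskal's algorithm. For $|Q|\ge2$ we have $s_0\le M/2$, which gives (9).

Let $t_1$ be the largest $s\in[s_0,t]$ with $F(s)\ge2\lambda s$, and put $W=U_{t_1}$. By (8), $F(t_1)\le2g$. Also $w(\partial W)\le2\lambda$, by maximality if $t_1<t$ and by the choice of $t$ otherwise.

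**Step 3: The outer part is free.** The set $U\setminus W$ has boundary weight at most $3\lambda$. We check that it is sparse. Let $v\in U\setminus W$. Radii $r<D(v)/10$ are covered by (7).

For $r\ge D(v)/10$, put $s=\min(12r,t)$, which exceeds $t_1$. Every edge counted in $\nu_{U\setminus W}(v,r)$ lies inside $U$ and has an end $u$ with $D(u)\le11r$. It therefore contributes at least $w_e\min(\ell_e,r)$ to $F(s)$. Hence
$$\nu_{U\setminus W}(v,r)\le F(s)<2\lambda s\le6\eta r,$$
and Lemma A.3 applies.

**Step 4: Paying for the inner part.** By (7), Lemma A.2 applies to $W$ with $R=D/100$. Uncross the sets $P_x$ together with the tiny sets. Each resulting set $P$ that is not a singleton has boundary weight at most $\max\{36\eta+2\lambda,\theta\}\le\beta/4$.

Such a set is sparse. Indeed, for $z\in P$ we have $R(z)>0$ and $P\subseteq B(z,5R(z))$. Radii up to $5R(z)$ are covered by (7), and beyond them $\nu_P(z,r)/r$ is nonincreasing. So every resulting set has a plan of price zero.

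Make $U$ a hub node located at a point of $Q$. Its children are the shrunken $P_x$, the set $U\setminus W$, and a dust node holding the tiny sets. Buy paths of total length at most $M$ connecting $Q$. Mark as paid all edges inside $W$ that join different children. The unpaid weight is at most $w(\partial W)+w(\partial U)\le3\lambda\le\beta$.

Each paid edge leaves some shrunken $P_x$ at a vertex $u$. Its price per unit weight is at most $2\ell_e+2D(u)\le2\ell_e+204R(x)$. By property 2 and (9), the price of this plan for $U$ is at most
$$M+2\operatorname{vol}(W)+204\Big(7L\operatorname{vol}(W)+\frac{2\lambda t_1}{100}\Big)\le C_0L\,F(t_1)\le2C_0Lg$$
for an absolute constant $C_0$. Here we used $\operatorname{vol}(W)\le F(t_1)$, $2\lambda t_1\le F(t_1)$ and $1/\lambda=O(L)$.

**Step 5: Undoing the contraction.** By induction with $C=2C_0$, the contracted graph has a plan of price at most $CL[\operatorname{vol}(V)-g]$. Replace its leaf $U$ by the plan from Step 4, and move any hub location at the contracted vertex to $h_U$. Whenever an edge of $\partial U$ was bought, also buy a shortest path from its inner end to $Q$.

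Travel within $Q$ is now free, and the added length $D(u)$ accounts for travel between $u$ and $Q$. So the terms of the price inherited from the contracted graph do not increase. Boundary weights are unchanged, and the total price is at most $CL\operatorname{vol}(V)$. ∎

## Appendix B. Proofs of the upper bounds

### B.1 Proof of Theorem 3.3

Fix vectors $x_1,\dots,x_n$ and write $\mathcal E=\mathcal E_Z(x)$.

**Step 1: Forming clouds.** We use the filtering argument of Charikar et al. (2002). Let $r_i^2=2G\sum_{j\ne i}c_{ij}|x_i-x_j|^2$, so that $\sum_ir_i^2=4G\mathcal E$. The numbers $Gc_{ij}$, together with mass $1/G$ at $j=i$, form a probability vector with entries at most $1/G$. By Markov's inequality, at least $G/2$ units lie within distance $r_i$ of $x_i$.

Scan the units in increasing order of $r_i$. Make $x_i$ an *anchor* if no earlier anchor is within distance $2r_i$. Assign each unit $j$ to a nearest anchor $z(j)$, and call the resulting classes *clouds*. Distinct anchors $x_i,x_{i'}$ are more than $2\max(r_i,r_{i'})$ apart, so each cloud $v$ has size $m_v\ge G/2$. Also $|x_j-z(j)|\le2r_j$, which gives
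$$\sum_j|x_j-z(j)|^2\le16G\mathcal E.\tag{10}$$

**Step 2: Finding a flow.** On the complete graph of clouds, let $\ell_{uv}$ be the squared distance between anchors. Put $w_{uv}=2\sum_{i\in u,j\in v}c_{ij}$ and $\delta_v=m_v/G$. By (2), $w(\partial S)$ is twice the variance of the number treated in the clouds of $S$. An integer variable with mean $\mu$ has variance at least $\|\mu\|(1-\|\mu\|)\ge\|\mu\|/2$, so (4) holds. By (10),
$$\sum_e\ell_ew_e\le6\mathcal E+6\pi\sum_j|x_j-z(j)|^2\le102\,\mathcal E.$$

Multiply the flow of Theorem 3.4 by $G$, so that its net outflows are integers congruent to $m_v$ modulo $G$. Some minimum-cost flow with these outflows is integral and supported on a forest. Reduce it modulo $G$ to have values in $[-G/2,G/2]$. Its cost $K$ is at most $CG\log G\cdot\mathcal E$.

**Step 3: Moving the units.** Root each tree of the forest. Let $s_v$ be the flow from $v$ to its parent, with $s_v=0$ at roots. Choose an integer $\sigma_v\in[-G/2,G/2]$ congruent to $m_v-s_v$ modulo $G$.

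Working upward, each $v$ holds one exchange with its children. In it, $v$ gives $\sigma_v$ units and each child $u$ gives $s_u$ units, where negative amounts are requests. These amounts sum to a multiple of $G$. After its own exchange, $v$ holds $m_v-\sigma_v\equiv s_v$ units.

Every gift can consist of units originally in the giver's cloud. For $\sigma_v$ this follows from $m_v\ge G/2$, and the same bound covers $s_v$ when $\sigma_v\le0$. When $\sigma_v>0$, the cloud retains only original units, and their number is nonnegative and congruent to $s_v$, hence at least $s_v$.

If an exchange has a surplus, set it aside as complete batches at the anchor of $v$. Suppose instead that it has a deficit $qG>0$. The children then request at least $qG/2$ units in total and at most $G/2$ each, so at least $q$ children make requests. Let the $q$ nearest of these each *give* $G+s_u$ units instead. The added cost is at most $G\sum\ell_{uv}$ over these $q$ children, which is at most $2\sum_u|s_u|\ell_{uv}$.

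Each such child holds at least $G+s_u\ge G/2$ units, by the congruence. At least $G/2$ of them are original, by the two cases above, and it gives original units first. If $v$ has a request, serve it from these original units.

A unit received by $v$ in its own exchange has therefore crossed one edge. If it moves again, it goes to a sibling of $v$ and stays there. So no unit crosses more than three edges. The total $\ell$-length traveled is at most $3K$, and by Cauchy–Schwarz the total squared displacement is at most $9K$.

Every anchor now holds a multiple of $G$ units, which we split into batches. By (3) and (10),
$$\mathcal E_{\mathcal B}(x)\le(32G\mathcal E+18K)/G\le C\log G\cdot\mathcal E.$$

**Step 4: Randomizing the partition.** Let $\Sigma_{\mathcal B}$ be the covariance for a fixed partition. Every positive semidefinite matrix $X$ is a Gram matrix, so we have shown that
$$\min_{\mathcal B}\operatorname{tr}\big[X(\Sigma_{\mathcal B}-C\log G\operatorname{Cov}(Z))\big]\le0.$$
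Apply the minimax theorem to distributions over partitions and to positive semidefinite $X$ of trace one. It yields a single distribution with $\mathbb E\Sigma_{\mathcal B}\preceq C\log G\operatorname{Cov}(Z)$. ∎

### B.2 Proof of Corollary 3.5

Theorem 11 of Maurer and Pontil (2009) concerns $T$ independent, not necessarily identically distributed, variables in $[0,1]$ with sample variance $\hat V$. With probability at least $1-\epsilon$, the expectation of their average exceeds the average by at most
$$\sqrt{2\hat V\log(2/\epsilon)/T}+\frac{7\log(2/\epsilon)}{3(T-1)}.$$
Given $\mathcal B$, the $\hat\vartheta_t$ are independent and lie in $[-1,1]$. Their means $\psi_t$ are the batch average effects, which average to $\psi$. Applying the bound to $(1\pm\hat\vartheta_t)/2$ with $\epsilon=\alpha/2$ gives coverage.

For the width, expanding the sample variance gives
$$\mathbb E[\hat\sigma^2/T\mid\mathcal B]=\operatorname{Var}(\hat\psi\mid\mathcal B)+\frac{\sum_t(\psi_t-\psi)^2}{T(T-1)}\le\operatorname{Var}(\hat\psi\mid\mathcal B)+\frac{\sigma_\psi^2}{T-1}.$$
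Average over $\mathcal B$, and apply (1) and Jensen's inequality. ∎

## Appendix C. Proofs of the lower bounds

We use the following observation twice. Divide the units into groups of sizes $m_v$. Draw treated counts $N_v$ with means $\pi m_v$ and a fixed total, and then treat independent uniform subsets of these sizes. This design is negatively correlated if the counts are pairwise nonpositively correlated and $\operatorname{Var}(N_v)\le m_v\pi(1-\pi)$. Indeed, covariances between groups have the sign of $\operatorname{Cov}(N_u,N_v)$. Within a group,
$$\operatorname{Var}(N_v)=m_v\pi(1-\pi)+m_v(m_v-1)\operatorname{Cov}(Z_i,Z_j).$$

### C.1 Proof of Theorem 4.1

**Step 1: Exact equivalence fails.** Arrange $2G$ units in two rows of length $G$. Treat a uniformly chosen pair among the $G^2$ pairs that share a row or a column. Put the remaining units in fixed, independently randomized batches. This design is negatively correlated.

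The graph $\{ij:c_{ij}>0\}$ is bipartite on the first $2G$ units and does not join them to the rest. If $\operatorname{Cov}(Z')\preceq\operatorname{Cov}(Z)$, equality of traces forces the two matrices to be equal. Every batch of $Z'$ would then be a clique in this graph, which is impossible for $G\ge3$. The set of mini-batch covariances is compact, so $\kappa>1$.

**Step 2: A design on the cube.** Let $k=\lfloor\log_2G\rfloor$. Since $\kappa\ge1$, we may assume $k\ge8$. Put $p=2^{-k}$, $d=12k$ and $N=2^d$, so that $Gp\ge1$ and $T\ge3N$. For $\xi,v\in\{0,1\}^d$, let $\chi_\xi(v)=(-1)^{\xi\cdot v}$ and let $|\xi|$ be the Hamming weight. We construct three independent integer vectors indexed by the cube.

For the first, draw $\xi_1,\dots,\xi_k$ uniformly, conditioned on every nontrivial $\mathbb F_2$-combination having weight above $d/4$. By Hoeffding's inequality and a union bound, this event has probability at least $1-2^ke^{-d/8}\ge1/2$. With independent uniform signs $\varepsilon_i$, put
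$$X'_v=\prod_{i=1}^k\frac{1+\varepsilon_i\chi_{\xi_i}(v)}2.$$
Then $\mathbb EX'_v=p$, $\sum_vX'_v=pN$, and
$$\operatorname{Cov}(X'_u,X'_v)=\sum_{\xi\ne0}q_\xi\chi_\xi(u)\chi_\xi(v),\qquad q_\xi=p^2\,\mathbb P(\xi\in\operatorname{span}\{\xi_i\}).$$
Here $q_\xi\le2p/N$, and $q_\xi=0$ unless $|\xi|>d/4$.

For the second, let $X''=\pm\chi_\xi$, with a uniform sign, with probability $8p|\xi|/(dN)-q_\xi$ for each $\xi\ne0$. Otherwise let $X''=0$. These probabilities are nonnegative and sum to at most $4p$. We obtain
$$\operatorname{Cov}(X'_u+X''_u,\,X'_v+X''_v)=\frac{8p}{dN}\sum_\xi|\xi|\chi_\xi(u)\chi_\xi(v)=\begin{cases}4p&u=v,\\-4p/d&u,v\text{ adjacent},\\0&\text{otherwise.}\end{cases}$$

The third vector corrects for rounding. Number the vertices $1,\dots,N$ along a Hamiltonian path, and put $a_j=\lfloor jGp\rfloor-\lfloor(j-1)Gp\rfloor$, which lies in $[Gp/2,2Gp]$. Let $I_j$ be independent Bernoulli variables with means $(jGp-\lfloor jGp\rfloor)/G$, so that $I_0=I_N=0$. Put $X'''_j=I_{j-1}-I_j$.

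The sum $X=X'+X''+X'''$ has entries in $[-2,3]$, means $a_v/G$ and total $pN$. Its off-diagonal covariances are nonpositive, and its variances are at most $6p$.

Choose integers $t_v\ge2$ with sum $T-pN$. Place $Gt_v+a_v$ units at $v$ and treat $t_v+X_v$ of them. By the observation above, this is a negatively correlated design. Setting $x_i=v$ for the units at $v$ gives
$$\mathcal E_Z(x)\le\frac{Nd}2\cdot\frac{4p}d+\frac NG\le3pN.$$

**Step 3: Every partition is costly.** Fix $\mathcal B$. Center each batch at a member minimizing the total Hamming distance to the others, and let $K$ be the sum of these totals. By (3), $\mathcal E_{\mathcal B}(x)\ge K/(2G)$.

Let $n_v$ count the batches centered at $v$, and let $A=\{v:n_v>t_v\}$, which is nonempty. Each $v\in A$ receives at least $G-a_v\ge G/2$ units from elsewhere, so $K\ge G|A|/2$. The Hamming distance $\phi$ to $A$ is $1$-Lipschitz, so also
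$$K\ge\sum_v\phi(v)(Gt_v+a_v-Gn_v)\ge\frac{Gp}2\sum_v\phi(v).$$

If $|A|\ge kpN$, the first bound gives $K\ge GkpN/2$. Suppose instead that $|A|<kpN$. A Hamming ball of radius $k/20$ has at most $(240e)^{k/20}\le2^{k/2}$ vertices. So at most $k2^{-k/2}N\le N/2$ vertices have $\phi\le k/20$, and the second bound gives $K\ge GkpN/80$.

In both cases $\mathcal E_{\mathcal B}(x)\ge kpN/160\ge(k/480)\,\mathcal E_Z(x)$. This inequality survives averaging over partitions, so $\kappa(n,G)\ge k/480$. ∎

### C.2 Proof of Proposition 4.2

Choose $1\le m\le G/2$ with $am\equiv\pm1\pmod G$. Since $a\ge2$, we have $am\ge G-1$. Fix a set $S$ of $m$ units. Treat $\lfloor m\pi\rfloor$ or $\lceil m\pi\rceil$ of them, with mean $m\pi$, and give the remaining treatments to the complement. Both counts have variance $(G-1)/G^2\le\pi(1-\pi)$, so the design is negatively correlated.

Suppose the batches of a partition meet $S$ in $m_B$ units. The number treated in $S$ then has variance
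$$\frac{\pi(1-\pi)}{G-1}\sum_Bm_B(G-m_B)\ge\frac{\pi(1-\pi)\,m(G-m)}{G-1}.$$
The ratio of the two variances is at least $am(G-a)(G-m)/(G-1)^2\ge G/4$. ∎

## References

- Bai, Y. (2022). Optimality of matched-pair designs in randomized controlled trials. *American Economic Review*.
- Bansal, N., Feige, U., Krauthgamer, R., Makarychev, K., Nagarajan, V., Naor, J. and Schwartz, R. (2014). Min-max graph partitioning and small set expansion. *SIAM Journal on Computing*.
- Calinescu, G., Karloff, H. and Rabani, Y. (2005). Approximation algorithms for the 0-extension problem. *SIAM Journal on Computing*.
- Charikar, M., Guha, S., Tardos, É. and Shmoys, D. (2002). A constant-factor approximation algorithm for the $k$-median problem. *Journal of Computer and System Sciences*.
- Cytrynbaum, M. (2026). The limits of experimental design: covariate balance beyond low dimension. arXiv:2608.18057.
- Deville, J.-C. and Tillé, Y. (1998). Unequal probability sampling without replacement through a splitting method. *Biometrika*.
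- Edmonds, J. (1965). Maximum matching and a polyhedron with 0,1-vertices. *Journal of Research of the National Bureau of Standards B*.
- Fakcharoenphol, J., Rao, S. and Talwar, K. (2004). A tight bound on approximating arbitrary metrics by tree metrics. *Journal of Computer and System Sciences*.
- Freidling, T. (2026). Randomization inference with concentration inequalities. arXiv:2609.18586.
- Goemans, M. and Williamson, D. (1995). A general approximation technique for constrained forest problems. *SIAM Journal on Computing*.
- Kallus, N. (2018). Optimal a priori balance in the design of controlled experiments. *Journal of the Royal Statistical Society B*.
- Khot, S. and Naor, A. (2006). Nonembeddability theorems via Fourier analysis. *Mathematische Annalen*.
- Loonis, V. and Mary, X. (2019). Determinantal sampling designs. *Journal of Statistical Planning and Inference*.
- Maurer, A. and Pontil, M. (2009). Empirical Bernstein bounds and sample variance penalization. *Conference on Learning Theory*.
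- Mettu, R. and Plaxton, C. G. (2003). The online median problem. *SIAM Journal on Computing*.
- Sandoval, R. J., Balakrishnan, S., Feller, A., Jordan, M. I. and Waudby-Smith, I. (2026). On nonasymptotic confidence intervals for treatment effects in randomized experiments. arXiv:2601.11744.
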